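# All-Time Diffusion Approximation of Smooth Langevin-Type Ito Chains without Mixing Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on the distance between an Ito chain and its diffusion usually grow with the horizon or depend on a mixing time. In non-convex problems that time can be exponential in the inverse temperature. We remove both dependences by correcting the covariance of the diffusion. We study chains with step $\eta$ and temperature $\eta^\gamma$, $0\le\gamma\le1$, whose noise is a Gaussian plus a bounded state-dependent term of arbitrary distribution. We assume that the coefficients are bounded with two bounded derivatives, and that an invariant law $\pi$ exists. We construct a time-homogeneous diffusion with the same drift and the same invariant law as the chain. From an initial law $\mu$, the two marginals agree on smooth bounded test functions up to $\mathcal O\big(\sqrt{\eta D_{\rm KL}(\mu\|\pi)}+\eta^{(1-\gamma)/2}\big)$ at every iteration. For fixed bounds on the coefficients, the constant is linear in the dimension and involves no other property of the landscape. Under the same assumptions, the standard diffusion can have an error of order one for arbitrarily small steps.

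## 1 Introduction

A stochastic algorithm is often replaced by a differential equation in order to predict its long-run behavior: which minima it visits, how long it stays there, and what it samples. In non-convex problems these events can take exponentially many steps. Approximation theorems usually lose their force much earlier. We ask whether a single diffusion can describe a given chain at all times, however slowly the chain mixes.

We use the Ito chains of Ustimenko and Beznosikov (2024), in the form

$$X_{k+1}=X_k+\eta\, b(X_k)+\sqrt{\eta^{1+\gamma}}\,\big(\xi_k(X_k)+G_k\big).\tag{1}$$

Here $X_k\in\mathbb R^d$, the $G_k$ are standard Gaussian vectors, and the $\xi_k$ are centered random fields. The drift $b$ need not be a gradient. The value $\gamma=0$ corresponds to sampling at a fixed temperature, and $\gamma=1$ to the scaling of stochastic gradient descent (SGD). The standard diffusion for (1) is

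$$\mathrm dY_t=b(Y_t)\,\mathrm dt+\sqrt{\eta^\gamma a(Y_t)}\,\mathrm dW_t,\qquad a(x)=I_d+\operatorname{Cov}\xi_0(x).\tag{2}$$

We keep the drift and change the covariance. Let $X$ have the invariant law $\pi$ of the chain, and let $\Delta$ be the next increment. Let $S$ be independent of both, with density $2(1-s)$ on $[0,1]$. Define a matrix field $a_\pi$ by requiring, for all bounded measurable $\phi$,

$$\int\phi\,a_\pi\,\mathrm d\pi=\eta^{-(1+\gamma)}\,\mathbb E\big[\phi(X+S\Delta)\,\Delta\Delta^{\mathsf T}\big].\tag{3}$$

The *equilibrium diffusion* of the chain is

$$\mathrm dZ_t=b(Z_t)\,\mathrm dt+\sqrt{\eta^\gamma a_\pi(Z_t)}\,\mathrm dW_t.\tag{4}$$

### 1.1 Our Contribution and Related Works

All results hold under Assumption 1: $b$ and $\xi_k$ are bounded by $B$, their first two derivatives are bounded by $L$, and $\pi$ exists. Put $\bar d=d+B^2$. The distance $\operatorname{dist}_\gamma$, defined in Section 2, uses bounded $C^2$ test functions that resolve the fluctuation scale $\eta^{\gamma/2}$.

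• **No horizon and no mixing time.** If $X_0$ and $Z_0$ have law $\mu$, Theorem 1 gives

$$\sup_{k\ge0}\ \operatorname{dist}_\gamma\big(\mathcal L(X_k),\mathcal L(Z_{k\eta})\big)\le C(L)\,\bar d\,\Big(\sqrt{\eta\,D_{\rm KL}(\mu\|\pi)}+\eta^{\frac{1-\gamma}2}\Big).$$

No spectral gap, barrier height, dissipativity constant or number of wells appears.

*Deterministic starts.* After a burn-in of about one time unit, the error is at most $C\bar d\,\eta^{(1-\gamma)/2}(1+\mathcal W_2(\mu,\pi))$ (Corollary 1). It tends to zero for every $\gamma<1$ if $\mathcal W_2(\mu,\pi)$ stays bounded. For Stochastic Gradient Langevin Dynamics (SGLD) at inverse temperature $\beta$, this asks only that $\eta\beta$ be small.

*The SGD scaling.* For a gradient drift and $\mu\le M\pi$, the error is at most $C\bar d\sqrt{M\eta}$, even when $\gamma=1$ (Corollary 2). For example, $\mu$ may be $\pi$ conditioned on one of two wells of comparable mass. Then (4) reproduces the whole transfer of mass between the wells, on its correct time scale.

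• **The correction is small on average, and it is needed.** Proposition 1 bounds $a_\pi-a$ in $L^1(\pi)$ when $\pi$ has a second moment. Proposition 2 gives one-dimensional examples where (4) has error $\mathcal O(\sqrt\eta)$ and (2) has error at least $\frac12-o(1)$.

• **Comparison with earlier bounds.** Table 1 lists the closest results.

*Table 1. What limits each guarantee.*

| Reference | Horizon | Main restriction |
|---|---|---|
| Li et al. (2019) | finite $T$ | constant grows with $T$ |
| Ustimenko and Beznosikov (2024) | finite $T$ | factor $e^{\mathcal O(T)}$ |
| Raginsky et al. (2017) | finite $T$ | error linear in $T$; dissipativity |
| Feng et al. (2020) | all times | local strong convexity |
| Cheng et al. (2020) | all times | strong convexity outside a ball; constant exponential in its squared radius over the temperature |
| Debussche and Faou (2012); Ye et al. (2026) | all times | constants from an ergodicity estimate |
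| This paper | all times | initial relative entropy; covariance depends on $\pi$ |

Azizian et al. (2024) show by large deviations that the long-run law of non-convex SGD is governed by the full cumulant generating function of the noise. They point out that existing diffusion approximations do not reach this regime. In (3), the higher cumulants enter through $\pi$ and the law of $\Delta$.

• **Origins of the ideas.** Hänggi et al. (1984) proposed fitting a Fokker–Planck equation to the stationary law of a jump process, and compared escape rates of bistable systems by weak-noise asymptotics. Braverman et al. (2024) modify the diffusion coefficient to improve steady-state approximations. Formula (3) is a Stein-kernel construction, close to the zero-bias coupling of Goldstein and Reinert (1997). What is new here, to our knowledge, is a non-asymptotic theorem that such a diffusion reproduces the evolution at all times.

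The proof uses entropy production in the spirit of Guo et al. (1988) and derivative formulas in the style of Elworthy and Li (1994). It also uses coupling with a change of measure (Arnaudon et al., 2006; Altschuler and Chewi, 2023). Our starting point was the window coupling of Ustimenko and Beznosikov, which charges a covariance error through its *square*. For (4), that square turns out to be integrable over the whole time axis.

• **Limitations.** Our local assumptions are stronger than those of Ustimenko and Beznosikov, who need neither a Gaussian component nor bounded $C^2$ coefficients. We bound a weak distance rather than $\mathcal W_2$. The field $a_\pi$ is in general no more explicit than $\pi$. At $\gamma=1$ the bound is informative only when $D_{\rm KL}(\mu\|\pi)=o(1/\eta)$. We do not claim that the rate is optimal.

## 2 Problem Setup and Assumptions

Let $\eta\in(0,1]$ and $\gamma\in[0,1]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $A[v,v]=v^{\mathsf T}Av$.

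**Assumption 1.** The random maps $\xi_k:\mathbb R^d\to\mathbb R^d$ are i.i.d. and independent of the i.i.d. vectors $G_k\sim\mathcal N(0,I_d)$. Both sequences are independent of $X_0$. In addition:

• $\mathbb E\xi_k(x)=0$ for all $x$, and $|b|,|\xi_k|\le B$;

• $b$ and $\xi_k$ are $C^2$, and $\|\nabla b\|,\|\nabla^2b\|,\|\nabla\xi_k\|,\|\nabla^2\xi_k\|\le L$;

• the chain (1) has an invariant probability measure $\pi$.

SGLD is the case $\eta^\gamma=2/\beta$, $b=-\nabla U$ and $\xi_k=\eta^{(1-\gamma)/2}(\nabla U-\nabla U_k)$, where $U_k$ is the minibatch loss. The first two conditions hold if the losses have uniformly bounded, continuous derivatives of orders one to three.

Define

$$\operatorname{dist}_\gamma(\mu,\nu)=\sup\big\{|\mu(f)-\nu(f)|:\ f\in C^2,\ |f|\le1,\ |\nabla f|\le\eta^{-\gamma/2},\ \|\nabla^2f\|\le\eta^{-\gamma}\big\}.$$

This distance metrizes weak convergence and dominates $\operatorname{dist}_0$.

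**Normalization.** Replace $X_k$ by $\eta^{-\gamma/2}X_k$. This turns (1)–(4) and $\operatorname{dist}_\gamma$ into the same objects with $\gamma=0$. It preserves relative entropy and the derivative bounds, while the bound on the drift becomes $\sqrt\eta\,|b|\le B$. Sections 3.1–3.5 and all proofs use these units. The increment from $x$ is then

$$\Delta=\sqrt\eta\,(\zeta(x)+G),\qquad \zeta=\sqrt\eta\,b+\xi,\qquad|\zeta|\le2B,\qquad\mathbb E_x|\Delta|^2\le4\eta\bar d.$$

Constants $C$ depend only on $L$. In Lemmas 3–5 we assume $\bar d\sqrt\eta\le c_0$ for a small $c_0=c_0(L)$. Otherwise Theorem 1 is trivial, because the distance is at most $2$.

Let $Q$ be the transition operator of the chain, and set

$$\mathcal A=(Q-I)/\eta,\qquad P_t=e^{t\mathcal A},\qquad m=\lceil1/\eta\rceil,\qquad n=4m.$$

Thus $P_t$ runs the chain for a Poisson number of steps with mean $t/\eta$. The operator $Q$ is bounded on $C_b^2$, the space of bounded functions with two bounded continuous derivatives.

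## 3 Main Results

### 3.1 The Equilibrium Diffusion

The generator of (4) is $\mathcal G\phi=b\cdot\nabla\phi+\frac12\operatorname{Tr}(a_\pi\nabla^2\phi)$. Taylor's formula with integral remainder gives

$$\mathcal A\phi(x)=b(x)\cdot\nabla\phi(x)+\frac1{2\eta}\mathbb E_x\nabla^2\phi(x+S\Delta)[\Delta,\Delta].\tag{5}$$

Combining (3) and (5), we get for bounded measurable $g$ and $\phi\in C_b^2$

$$\pi\big(g\,(\mathcal G-\mathcal A)\phi\big)=\frac1{2\eta}\mathbb E\Big[\big(g(X+S\Delta)-g(X)\big)\,\nabla^2\phi(X+S\Delta)[\Delta,\Delta]\Big].\tag{6}$$

This exact identity is the reason for definition (3). The two generators disagree only where the density $g$ relative to $\pi$ varies. Time spent in local equilibrium inside a well therefore costs nothing. Entropy controls the total variation of $g$ in the following sense.

**Lemma 1.** *The field $a_\pi$ has a positive definite $C^2$ version. For every $\mu\ll\pi$, equation (4) has a unique, non-exploding solution with $Z_0\sim\mu$, and $\pi$ is invariant for it.*

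*Write $\nu_t=\mathcal L(Z_t)$. If $\mu=g_0\pi$ with $g_0\in C_c^\infty$, then $\nu_t=g_t\pi$, where $g_t\in C^2$ and $0<g_t\le\sup g_0$ for $t>0$. Moreover,*

$$2\int_0^\infty\pi\big(a_\pi[\nabla\sqrt{g_t},\nabla\sqrt{g_t}]\big)\,\mathrm dt\le D_{\rm KL}(\mu\|\pi).\tag{7}$$

### 3.2 Entropy Bound for the Generator Mismatch

Introduce the kernel and the small parameter

$$K\phi(x)=\frac1{2\eta}\mathbb E_x\big[|\Delta|^2\phi(x+S\Delta)\big],\qquad\varepsilon=\bar d\sqrt{\eta\,D_{\rm KL}(\mu\|\pi)}.$$

Note that $K1\le2\bar d$. The increments of $g$ in (6) are taken along the same segments that define $a_\pi$. A one-dimensional Hardy inequality on each ray bounds them by (7). This needs no quantitative regularity of $\pi$ or $a_\pi$.

**Lemma 2.** *Let $\mu=g_0\pi$ with $g_0\in C_c^\infty$. Let $t\mapsto\phi_t\in C_b^2$ be continuous on $[T',T]\subset[0,\infty)$. Then*

$$\Big|\int_{T'}^T\nu_t\big((\mathcal G-\mathcal A)\phi_t\big)\mathrm dt\Big|\le5\varepsilon\Big(\frac1{\bar d}\int_{T'}^T\nu_t\big(K\|\nabla^2\phi_t\|^2\big)\mathrm dt\Big)^{1/2}+5\varepsilon^2\sup_{t,x}\|\nabla^2\phi_t(x)\|.$$

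### 3.3 Hessian Bounds for the Chain

Since we have no bounds on the derivatives of $a_\pi$, all smoothing must come from the chain. We bound squared Hessians by a variance, because variances telescope in time.

**Lemma 3.** *Let $v\in C_b^2$ with $|v|\le1$, and put $V=Q^n(v^2)-(Q^nv)^2$. Let $\phi$ be either $Q^nv$ or $Q^j[(Q^{n-j}v)^2]$ with $0\le j\le n$. Then, pointwise,*

$$\|\nabla^2\phi\|\le C,\qquad|\nabla\phi|^2\le CV,\qquad K\|\nabla^2\phi\|^2\le C\bar d\,V.$$

*Also, $|\nabla Q^jf|+\|\nabla^2Q^jf\|\le C$ for all $j\ge0$ and all test functions $f$ in the definition of $\operatorname{dist}_0$.*

### 3.4 A Horizon-Free Estimate

The variances telescope along the chain, whereas Lemma 2 integrates them along the diffusion. We close this gap by applying Lemma 2 a second time, to an average of the functions $Q^j[(Q^{n-j}v)^2]$. The integrated variance $\Sigma$ then satisfies $\Sigma\le C(1+\varepsilon\sqrt\Sigma+\varepsilon^2)$, an inequality that does not involve the horizon.

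**Lemma 4.** *If $D_{\rm KL}(\mu\|\pi)<\infty$, then $\operatorname{dist}_0(\mu P_T,\nu_T)\le C(\varepsilon+\eta)$ for all $T\ge0$.*

### 3.5 Removing the Poisson Clock

For $k\ge1$ put $\bar b_k=\big(\frac1k\sum_{i<k}\mathbb E|b(X_i)|^2\big)^{1/2}$, where $X_0\sim\mu$.

**Lemma 5.** *For every $\mu$ and $k\ge1$, $\operatorname{dist}_0(\mu Q^k,\mu P_{k\eta})\le C\sqrt\eta\,(\bar d+\bar b_k)$.*

### 3.6 Final Result

We return to the original units, in which $\bar b_k\le B$.

**Theorem 1.** *Let Assumption 1 hold, and let $X_0$ and $Z_0$ have a law $\mu$ with $D_{\rm KL}(\mu\|\pi)<\infty$. There is $C=C(L)$ such that, for every $k\ge1$,*

$$\operatorname{dist}_\gamma\big(\mathcal L(X_k),\mathcal L(Z_{k\eta})\big)\le C\bar d\sqrt{\eta\big(1+D_{\rm KL}(\mu\|\pi)\big)}+C\eta^{\frac{1-\gamma}2}\,\bar b_k.$$

*The last term can be dropped if the chain runs for an independent Poisson number of steps with mean $k$.*

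*Proof.* Add Lemmas 4 and 5. The normalized drift is $\eta^{-\gamma/2}$ times the original one, so $\sqrt\eta\,\bar b_k$ becomes $\eta^{(1-\gamma)/2}\bar b_k$. The last assertion is Lemma 4 alone. ∎

**Corollary 1 (cold start).** *Let Assumption 1 hold. Let $X_0\sim\mu$, possibly a point mass, with $\mathcal W_2(\mu,\pi)<\infty$. Start (4) from $Z_0=X_m$, where $m=\lceil1/\eta\rceil$. Then*

$$\sup_{k\ge0}\ \operatorname{dist}_\gamma\big(\mathcal L(X_{m+k}),\mathcal L(Z_{k\eta})\big)\le C\bar d\,\eta^{\frac{1-\gamma}2}\big(1+\mathcal W_2(\mu,\pi)\big).$$

**Corollary 2 (gradient drift, warm start).** *Let Assumption 1 hold with $b=-\nabla U$. Let $X_0$ and $Z_0$ have a law $\mu\le M\pi$. Then, for every $\gamma\in[0,1]$,*

$$\sup_{k\ge0}\ \operatorname{dist}_\gamma\big(\mathcal L(X_k),\mathcal L(Z_{k\eta})\big)\le C\bar d\sqrt{M\eta}.$$

The last two statements compare (4) with the standard diffusion (2).

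**Proposition 1.** *If Assumption 1 holds and $\pi$ has a finite second moment, then*

$$\pi(\|a_\pi-a\|)\le C\bar d^{\,2}\sqrt\eta+\eta^{1-\gamma}\pi(|b|^2).$$

**Proposition 2.** *Let $d=1$. Let $\xi_k$ have a fixed, bounded, state-independent law with mean $0$, variance $1$ and negative third moment. Let $U_0\ge0$ be smooth and even, vanish exactly at $\pm1$, and satisfy $U_0'(x)=\operatorname{sign}x$ for $|x|\ge2$. Consider either*

*(i) $\frac13<\gamma<1$ and $b=-U_0'$, or*

*(ii) $\gamma=0$ and $b(x)=-U_0'(\eta x)$.*

*Then Assumption 1 holds with $B$ and $L$ independent of $\eta$. If $X_0$ and $Y_0$ have a law $\mu\le M\pi$ with $M$ fixed, then, as $\eta\to0$,*

$$\sup_k\ \operatorname{dist}_\gamma\big(\mathcal L(X_k),\mathcal L(Y_{k\eta})\big)\ge\tfrac12-o(1).$$

## 4 Conclusion

For chains that satisfy Assumption 1, slow mixing does not obstruct diffusion approximation. Once the covariance is chosen by (3), the error is governed by the relative entropy that the process dissipates, and this is at most its initial value. Two cases remain open: cold starts at $\gamma=1$, and noise without a Gaussian component.

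## References

- J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv preprint, 2023.
- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.
- A. Braverman, J. G. Dai, X. Fang. High-order steady-state diffusion approximations. *Oper. Res.*, 2024.
- X. Cheng, D. Yin, P. Bartlett, M. Jordan. Stochastic gradient and Langevin processes. *ICML*, 2020.
- A. Debussche, E. Faou. Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.*, 2012.
- K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 1994.
- Y. Feng, T. Gao, L. Li, J.-G. Liu, Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *Commun. Math. Sci.*, 2020.
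- A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.
- L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, 1997.
- M. Z. Guo, G. Papanicolaou, S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 1988.
- P. Hänggi, H. Grabert, P. Talkner, H. Thomas. Bistable systems: master equation versus Fokker–Planck modeling. *Phys. Rev. A*, 1984.
- Q. Li, C. Tai, W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR*, 2019.
- S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
- M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
- A. Ustimenko, A. Beznosikov. Ito diffusion approximation of universal Ito chains for sampling, optimization and boosting. *ICLR*, 2024.
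- X. Ye, Y. Wang, G. Lin, C. X. Kong. Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923, 2026.

## A Preliminaries

Write $F_k(x)=x+\eta b(x)+\sqrt\eta\,\xi_k(x)$. Then $X_{k+1}=F_k(X_k)+\sqrt\eta\,G_k$ and $\|\nabla F_k-I_d\|\le2L\sqrt\eta$. We use five standard facts.

**(F1) Gaussian change of measure.** For $k<r$, let $v_k$ be a function of $\xi_0,\dots,\xi_k,G_0,\dots,G_{k-1}$. Under the density $\mathcal E=\exp\sum_k(v_k\cdot G_k-|v_k|^2/2)$, the sequence $(\xi_k,G_k-v_k)_k$ has the original law of $(\xi_k,G_k)_k$. Under the original measure, the law of $(\xi_k,G_k+v_k)_k$ has relative entropy $\frac12\sum_k\mathbb E|v_k|^2$ with respect to that law.

**(F2) Parabolic equations** (Friedman, 1964, Chapters 2–3). Consider a uniformly elliptic operator with $C^1$ coefficients on a closed ball and no zeroth-order term. Its Cauchy–Dirichlet problem with $C_c^\infty$ initial data has a classical solution. The weak and strong maximum principles and the interior Schauder estimates hold.

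**(F3) Log-concavity.** If $R>0$ has a log-concave density, its survival function is log-concave. Hence $\mathbb P(R>r+t)\le\mathbb P(R>r)\,\mathbb P(R>t)$ for $r,t\ge0$.

**(F4) De Bruijn's inequality.** Let $h$ be differential entropy and $I$ Fisher information. If $\Xi$ has a finite second moment and is independent of $G$, then $h(\Xi+\sqrt\eta G)\ge h(\Xi)+\frac\eta2I(\Xi+\sqrt\eta G)$. This follows from de Bruijn's identity and the monotonicity of $I$ along the heat flow.

**(F5) Comparison** (Meyn and Tweedie, 1993, Theorem 14.3.7). If $\phi,\psi\ge0$ are finite and $Q\phi\le\phi-\psi+c$, then $\pi(\psi)\le c$.

## B Missing Proofs

### B.1 Proof of Lemma 1

The law $\pi$ is a Gaussian convolution. It therefore has a smooth positive density with bounded derivatives, also denoted $\pi$. Let $q(x,z)>0$ be the density of the increment from $x$. For fixed $\eta$, the function $q$ and its first two $x$-derivatives are continuous and are bounded by a Gaussian function of $z$, uniformly in $x$. By (3),

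$$A(y):=a_\pi(y)\pi(y)=\frac1\eta\,\mathbb E\int zz^{\mathsf T}\,\pi(y-Sz)\,q(y-Sz,z)\,\mathrm dz.\tag{8}$$

So $a_\pi$ is $C^2$ and positive definite, and $\pi(\operatorname{Tr}a_\pi)\le4\bar d$. Its square root is locally Lipschitz, and (4) has a unique solution up to explosion.

Taking $g=1$ in (6) gives $\pi(\mathcal G\phi)=\pi(\mathcal A\phi)=0$. Consequently the formal adjoint of $\mathcal G$ in $L^2(\pi)$ has no zeroth-order term:

$$\mathcal G^\dagger g=\tfrac12\operatorname{Tr}(a_\pi\nabla^2g)+(\pi^{-1}\operatorname{div}A-b)\cdot\nabla g.$$

Let $0\le g_0\in C_c^\infty$ be nonzero. Solve $\partial_tg=\mathcal G^\dagger g$ in a large ball with zero boundary values. By Green's formula, $g_t\pi$ is the image of $g_0\pi$ under the diffusion killed on leaving the ball. By (F2), these solutions increase with the radius to a classical solution on $\mathbb R^d$, with $0<g_t\le\sup g_0$ for $t>0$. The limit describes the diffusion killed at explosion.

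Let $\chi_R=\chi(\cdot/R)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near the origin. Since $b$ is bounded and $a_\pi\in L^1(\pi)$, we have $\pi(|\mathcal G\chi_R|)\to0$. Therefore

$$\pi(g_t\chi_R)-\pi(g_0\chi_R)=\int_0^t\pi(g_s\,\mathcal G\chi_R)\,\mathrm ds\longrightarrow0.$$

Mass is conserved, so there is no explosion from almost every starting point. Letting $g_0\uparrow1$ shows that the law at time $t$, started from $\pi$, is at most $\pi$. It thus equals $\pi$.

Finally,

$$\partial_t(g\log g)=\mathcal G^\dagger(g\log g)-2a_\pi[\nabla\sqrt g,\nabla\sqrt g].$$

Integrate against $\chi_R\pi$ over $[s,T]$, and let $s\to0$ and then $R\to\infty$. Since $g\log g$ is bounded, the term containing $\mathcal G\chi_R$ vanishes. Fatou's lemma and $\pi(g_T\log g_T)\ge0$ give (7). ∎

### B.2 Proof of Lemma 2

**Step 1: a Hardy inequality.** Condition on $x$, on $\xi$, and on the direction $\theta=\Delta/|\Delta|$. Then $\tau=|\Delta|/\sqrt\eta$ has a log-concave density on $(0,\infty)$, proportional to $\tau^{d-1}e^{-(\tau-\zeta\cdot\theta)^2/2}$. Integration by parts gives $\mathbb E[\tau(\tau-\zeta\cdot\theta)]=d$, so $(\mathbb E\tau^2)^{1/2}\le2B+\sqrt d$. Thus $R=|\Delta|$ has conditional mean at most $\ell:=\sqrt{5\eta\bar d}$.

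Put $w(r)=\mathbb E(R-r)_+$ and $\bar w(r)=\int_r^\infty w$. By (F3), $w(r)\le\ell\,\mathbb P(R>r)$, and integrating gives $\bar w\le\ell w$. For $h\in C^1$ with $h(0)=0$,

$$\int_0^\rho h^2w\le2\int_0^\rho hh'\,\bar w\le2\ell\Big(\int_0^\rho h^2w\Big)^{1/2}\Big(\int_0^\rho h'^2w\Big)^{1/2}.$$

Letting $\rho\to\infty$, we obtain $\int_0^\infty h^2w\le4\ell^2\int_0^\infty h'^2w$.

For every $\varphi\ge0$ we have $\frac12\mathbb E[R^2\varphi(SR)]=\int_0^\infty\varphi w$. Take $h(r)=\psi(x+r\theta)-\psi(x)$ with $\psi\in C^1$, and average over $\theta$, $\xi$ and $x\sim\pi$. By (3),

$$\iint(\psi(y)-\psi(x))^2K(x,\mathrm dy)\pi(\mathrm dx)\le\frac{2\ell^2}\eta\,\mathbb E\big(\Delta\cdot\nabla\psi(X+S\Delta)\big)^2=10\eta\bar d\,\pi\big(a_\pi[\nabla\psi,\nabla\psi]\big).$$

Let $H_t$ denote the left side for $\psi=\sqrt{g_t}$. By (7),

$$\int_0^\infty H_t\,\mathrm dt\le5\eta\bar d\,D_{\rm KL}(\mu\|\pi)=5\varepsilon^2/\bar d.\tag{9}$$

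**Step 2: the mismatch.** With $\psi=\sqrt{g_t}$,

$$|g_t(y)-g_t(x)|\le2\psi(x)\,|\psi(y)-\psi(x)|+(\psi(y)-\psi(x))^2.$$

Insert this in (6) and apply Cauchy–Schwarz:

$$\big|\nu_t((\mathcal G-\mathcal A)\phi_t)\big|\le2H_t^{1/2}\,\nu_t\big(K\|\nabla^2\phi_t\|^2\big)^{1/2}+H_t\sup_x\|\nabla^2\phi_t(x)\|.$$

Integrate in time and apply Cauchy–Schwarz again. The claim follows from (9), since $2\sqrt5<5$ and $\bar d\ge1$. ∎

### B.3 Proof of Lemma 3

Write $[w]_j=(Q^j|w|^{3/2})^{2/3}$ and $N(w)=|\nabla w|+\|\nabla^2w\|$. Note that $[[w]_i]_j=[w]_{i+j}$ and $|Q^jw|\le[w]_j$.

**Step 1: propagation of derivatives.** Start the chain at $x$ and fix a unit vector $e$. Put $J_k=\partial_eX_k$ and $J_k'=\partial_e^2X_k$. Then $J_0=e$, $J_0'=0$, and

$$J_{k+1}=\nabla F_k(X_k)J_k,\qquad J'_{k+1}=\nabla F_k(X_k)J_k'+\nabla^2F_k(X_k)[J_k,J_k].$$

The terms of order $\sqrt\eta$ are martingale differences, because the derivatives of $\xi_k$ are centered. Burkholder's inequality, whose constants do not depend on $d$, and Gronwall's lemma give $\|J_k\|_{L^6}+\|J_k'\|_{L^3}\le C$ for $k\le2m$. Differentiating $\mathbb Ew(X_j)$ and using Hölder's inequality yields, for $w\in C_b^2$,

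$$|\nabla Q^jw|\le C[\nabla w]_j,\qquad N(Q^jw)\le C[N(w)]_j\qquad(j\le2m).\tag{10}$$

**Step 2: smoothing.** Put $w_j=Q^{m-j}w$. Both $w_j(X_j)$ and its derivative $M_j=\nabla w_j(X_j)\cdot J_j$ are martingales. The vector $J_j$ does not depend on $G_{j-1}$. Gaussian integration by parts in $G_{j-1}$, followed by the martingale property, gives for $1\le j\le m$

$$\partial_eQ^mw=\mathbb EM_j=\eta^{-1/2}\,\mathbb E[w(X_m)\,G_{j-1}\cdot J_j].$$

In the same way,

$$\begin{aligned}\partial_e^2Q^mw&=\mathbb E\big[\nabla^2w_j(X_j)[J_j,J_j]+\nabla w_j(X_j)\cdot J_j'\big]\\&=\eta^{-1/2}\,\mathbb E[M_m\,G_{j-1}\cdot J_j]+\mathbb E[\nabla w_j(X_j)\cdot J_j'].\end{aligned}$$

Average these identities over $j$. The weight $(m\sqrt\eta)^{-1}\sum_{j=1}^mG_{j-1}\cdot J_j$ is a sum of martingale differences, and its $L^6$ norm is at most $C$. By (10), $\|\nabla w_j(X_j)\|_{L^{3/2}}\le C[\nabla w]_m$. Hölder's inequality now gives

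$$|\nabla Q^mw|\le C[w]_m,\qquad\|\nabla^2Q^mw\|\le C[\nabla w]_m.$$

Composing these bounds, we get for every constant $c$

$$N(Q^jw)\le C[w-c]_j\qquad(j\ge2m).\tag{11}$$

Together, (10) and (11) prove the last assertion of the lemma.

**Step 3: moving the starting point.** Fix $y$ and put $r=\lceil\eta^{-1/2}\rceil\le n$. Define $X_k'=X_k+(1-k/r)_+(y-x)$. Then $X_0'=y$, $X_n'=X_n$, and

$$X'_{k+1}=F_k(X'_k)+\sqrt\eta\,(G_k-v_k).$$

Here $v_k=0$ for $k\ge r$, while for $k<r$

$$\sqrt\eta\,v_k=F_k(X_k')-F_k(X_k)-(X_k'-X_k)+\frac{y-x}r.$$

Hence $|v_k|\le(2L+1)|x-y|$. The density in (F1) satisfies

$$\mathbb E\,\mathcal E^4\le\exp\big(6r(2L+1)^2|x-y|^2\big).$$

Since $Q^n|w|^{3/2}(y)=\mathbb E[|w(X_n)|^{3/2}\mathcal E]$, Hölder's inequality with exponents $4/3$ and $4$ gives

$$[w]_n(y)^2\le e^{C|x-y|^2/\sqrt\eta}\,Q^n(w^2)(x).$$

Now take $y=x+S\Delta$. Because $|\zeta|\le2B$ and $\bar d\sqrt\eta\le c_0$,

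$$K\big([w]_n^2\big)(x)\le Q^n(w^2)(x)\;\mathbb E\big[|\zeta+G|^2e^{C\sqrt\eta|\zeta+G|^2}\big]\le C\bar d\,Q^n(w^2)(x).\tag{12}$$

**Step 4: conclusion.** We claim that every $\phi$ in the statement satisfies

$$N(\phi)\le C[v-c]_n\qquad\text{for all }c\in[-1,1].\tag{13}$$

For $\phi=Q^nv$ this is (11). For the others, put $w=Q^{n-j}v$.

If $j\ge2m$, then (11) gives $N(Q^jw^2)\le C[w^2-c^2]_j\le C[v-c]_n$.

If $j<2m$, then $n-j\ge2m$, so $N(w)\le C[v-c]_{n-j}\le C$. Hence $N(w^2)\le CN(w)$, and (10) gives (13).

Finally, fix $x$ and choose $c=Q^nv(x)$, so that $Q^n((v-c)^2)(x)=V(x)$. All three bounds follow from (12) and (13). ∎

### B.4 Proof of Lemma 4

By truncation, mollification and normalization, $\mu$ is a total variation limit of laws $g_0\pi$ with $g_0\in C_c^\infty$ whose relative entropies converge to $D_{\rm KL}(\mu\|\pi)$. Both evolutions contract total variation, so it suffices to treat such laws. We may also assume $\varepsilon\le1$.

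For $\phi\in C^1([T',T];C_b^2)$, Ito's formula gives

$$\nu_T(\phi_T)-\nu_{T'}(\phi_{T'})=\int_{T'}^T\nu_t\big((\partial_t+\mathcal A)\phi_t\big)\mathrm dt+\int_{T'}^T\nu_t\big((\mathcal G-\mathcal A)\phi_t\big)\mathrm dt.\tag{14}$$

The stochastic integral has mean zero because $\nu_t(\operatorname{Tr}a_\pi)\le4\bar d\sup g_0$.

**Step 1: the integrated variance.** Fix $T$ and $f_0\in C_b^2$ with $|f_0|\le1$. Define

$$v_t=P_{T-t}f_0,\qquad V_t=Q^n(v_t^2)-(Q^nv_t)^2,\qquad\Sigma=\int_0^T\nu_t(V_t)\,\mathrm dt\le T,$$

and

$$\Psi_t=\frac1{n+1}\sum_{j=0}^nQ^j(w_j^2)\in[0,1],\qquad w_j=Q^{n-j}v_t.$$

Since $(\partial_t+\mathcal A)w_j=0$, we have

$$(\partial_t+\mathcal A)(w_j^2)(x)=\eta^{-1}\,\mathbb E_x\big(w_j(X_1)-w_j(x)\big)^2.$$

The operators $\mathcal A$ and $Q$ commute. Therefore

$$(\partial_t+\mathcal A)\Psi_t=\frac{\Gamma}{(n+1)\eta},\qquad\Gamma(x)=\sum_{j=0}^n\mathbb E_x\big(w_j(X_{j+1})-w_j(X_j)\big)^2.$$

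The Doob martingale of $v_t(X_{n+1})$ equals $w_j(X_{j+1})$ at time $j+1$. The second moment of its increment from $j$ to $j+1$ is a mean conditional variance, so it is at most the $j$-th term of $\Gamma$. Thus $\operatorname{Var}_xv_t(X_{n+1})\le\Gamma(x)$.

The last term of $\Gamma$ is $\mathbb E_x(v_t(X_{n+1})-v_t(X_n))^2$. It follows that $V_t(x)=\operatorname{Var}_xv_t(X_n)\le4\Gamma(x)$. As $(n+1)\eta\le9$,

$$(\partial_t+\mathcal A)\Psi_t\ge V_t/36.$$

By Lemma 3 and convexity, $\|\nabla^2\Psi_t\|\le C$ and $K\|\nabla^2\Psi_t\|^2\le C\bar d\,V_t$. Apply (14) to $\Psi$ on $[0,T]$ and use Lemma 2:

$$\Sigma/36\le1+C\varepsilon\sqrt\Sigma+C\varepsilon^2.$$

Since $\Sigma$ is finite and $\varepsilon\le1$, this gives $\Sigma\le C$, independently of $T$.

**Step 2: smoothed test functions.** Apply (14) to $\phi_t=Q^nv_t$, for which the first integral vanishes. Lemmas 2 and 3 give, for every $T$,

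$$\big|(\nu_T-\mu P_T)(Q^nf_0)\big|\le C\varepsilon\sqrt\Sigma+C\varepsilon^2\le C\varepsilon.\tag{15}$$

**Step 3: general test functions.** Let $f$ be a test function for $\operatorname{dist}_0$, and put $T'=(T-16)_+$. By Lemma 3, $\|\nabla^2P_tf\|\le C$ for all $t$. Apply (14) and Lemma 2 to $\phi_t=P_{T-t}f$ on $[T',T]$:

$$|\nu_T(f)-\nu_{T'}(P_{T-T'}f)|\le C\varepsilon.$$

This finishes the proof if $T\le16$.

Otherwise let $p_j$ be the Poisson probabilities with mean $16/\eta$, and put $f_0=\sum_{j\ge n}p_jQ^{j-n}f$. Then $f_0\in C_b^2$ and $|f_0|\le1$. Since $n\le8/\eta$, Chebyshev's inequality gives

$$|P_{16}f-Q^nf_0|\le\sum_{j<n}p_j\le\eta/4.$$

Now (15) at time $T'$ yields $|(\nu_{T'}-\mu P_{T'})(P_{16}f)|\le C\varepsilon+\eta/2$. Adding the two estimates completes the proof. ∎

### B.5 Proof of Lemma 5

Let $f$ be a test function, and put $\varphi(j)=\mu Q^jf$ and $l=\lceil k/4\rceil$. Note that $\bar b_l\le2\bar b_k$. We first show that

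$$|\varphi(j+1)-\varphi(j)|\le C\sqrt{\eta/k}\,(\bar d+\bar b_k)\qquad(j\ge k/2).\tag{16}$$

Put $w_i=Q^{j-i}f$. For each $i\le j$,

$$\varphi(j+1)-\varphi(j)=\eta\,\mathbb E\,\mathcal Aw_i(X_i).\tag{17}$$

By (5), $|\mathcal Aw_i|\le|b||\nabla w_i|+K\|\nabla^2w_i\|$.

Suppose that $k<8n$. Lemma 3 gives $|\mathcal Aw_i|\le C(|b|+\bar d)$. Averaging (17) over $i<l$ proves (16), because $\eta\le C\sqrt{\eta/k}$.

Suppose that $k\ge8n$. Then $i+n\le j$ for all $i<l$. Lemma 3 with $v=w_{i+n}$, together with $K1\le2\bar d$, gives

$$|\mathcal Aw_i|\le C(|b|+\bar d)\sqrt{V_i},\qquad V_i=Q^n(w_{i+n}^2)-w_i^2.$$

The numbers $e_i=\mathbb Ew_i(X_i)^2$ lie in $[0,1]$, so

$$\sum_{i<l}\mathbb EV_i(X_i)=\sum_{i<l}(e_{i+n}-e_i)\le n.$$

Average (17) over $i<l$ and apply Cauchy–Schwarz. The result is at most $C\eta(\bar d+\bar b_l)\sqrt{n/l}$ in absolute value, which proves (16).

Now let $\Pi$ be Poisson with mean $k$, so that $\mu P_{k\eta}f=\mathbb E\varphi(\Pi)$. By (16) and $\mathbb E|\Pi-k|\le\sqrt k$, the event $\{\Pi\ge k/2\}$ contributes at most $C\sqrt\eta(\bar d+\bar b_k)$ to $\mathbb E|\varphi(\Pi)-\varphi(k)|$. Its complement has probability at most $4/k$, and there

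$$|\varphi(\Pi)-\varphi(k)|\le\eta\sum_{i<k}\mathbb E|\mathcal Af(X_i)|\le C\eta k(\bar d+\bar b_k).$$

Adding the two contributions proves the lemma. ∎

### B.6 Proofs of Corollaries 1 and 2

**Corollary 1.** We use a window coupling that closes at step $m$. Run $X$ from $x$. Put $X_0'=y$ and, for $k<m$,

$$X'_{k+1}=F_k(X'_k)+\sqrt\eta\,(G_k+v_k),\qquad\sqrt\eta\,v_k=\frac{F_k(X_k)-F_k(X_k')}{m-k}.$$

Then $X_{k+1}-X'_{k+1}=(m-k-1)\sqrt\eta\,v_k$, and in particular $X_m'=X_m$.

Since $\xi_k$ is centered, $\mathbb E|F_k(z)-F_k(z')|^2\le(1+C\eta)|z-z'|^2$. By induction, $\eta\,\mathbb E|v_k|^2\le C|x-y|^2/m^2$. Then (F1) and the data processing inequality give

$$D_{\rm KL}(\delta_xQ^m\|\delta_yQ^m)\le C|x-y|^2.$$

By joint convexity of relative entropy, $D_{\rm KL}(\mu Q^m\|\pi)\le C\mathcal W_2^2(\mu,\pi)$. In the original units the right side is $C\eta^{-\gamma}\mathcal W_2^2(\mu,\pi)$. Apply Theorem 1 to $\mu Q^m$, and use $\bar b_k\le B\le\bar d$. ∎

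**Corollary 2.** The normalized drift is again of the form $-\nabla U$ with $U$ Lipschitz. Truncating $U$ and using dominated convergence shows that $\mathbb E_\pi[U(X_1)-U(X_0)]=0$. Taylor's formula then gives

$$0\le-\eta\,\pi(|b|^2)+2L\eta\bar d.$$

Since $\mu Q^i\le M\pi$ for all $i$, we get $\bar b_k^2\le2ML\bar d$ in normalized units. Also $D_{\rm KL}(\mu\|\pi)\le\log M$. Insert both bounds in Theorem 1. ∎

### B.7 Proof of Proposition 1

The left side is at most $5\bar d$. We may therefore assume $2L\sqrt\eta\le1/2$, so that $F_0$ is a diffeomorphism.

For a matrix $E$ with $\|E\|\le1/2$ we have $\log\det(I_d+E)\ge\operatorname{Tr}E-d\|E\|^2$. Take $X\sim\pi$. Since conditioning on $\xi_0$ reduces entropy and $\nabla\xi_0$ is centered,

$$h(F_0(X))\ge h(X)+\mathbb E\log\det\nabla F_0(X)\ge h(X)-C\eta d.$$

The entropy $h(X)$ is finite, because $\pi$ has a bounded density and a second moment. Stationarity and (F4) give $I(\pi)\le Cd$, and hence $\int|\nabla\pi|\le C\sqrt d$.

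Replacing $S$ by $0$ in (8) produces $(a+\eta bb^{\mathsf T})\pi$. Therefore

$$\pi\big(\|a_\pi-a-\eta bb^{\mathsf T}\|\big)\le\frac1\eta\iint|z|^3\,\big|\nabla_x(\pi(x)q(x,z))\big|\,\mathrm dx\,\mathrm dz.$$

The term containing $\nabla\pi$ is at most $C\sqrt\eta\,\bar d^{\,3/2}\sqrt d$. Since $\|\nabla\zeta\|\le2L$, the term containing $\nabla_xq$ is at most

$$2L\sqrt\eta\,\sup_x\mathbb E\big[|\zeta(x)+G|^3|G|\big]\le C\sqrt\eta\,\bar d^{\,2}.$$

In the original units, $\eta|b|^2$ becomes $\eta^{1-\gamma}|b|^2$. ∎

### B.8 Proof of Proposition 2

Here constants may depend on $U_0$ and on the law of $\xi$. The coefficient bounds are clear. An invariant law exists by the Krylov–Bogolyubov argument with the Lyapunov function $x^2$.

In normalized units, $b=-U'$ with $U(x)=\lambda\Lambda\,U_0(x/\Lambda)$. In case (i), $\lambda=\Lambda=\eta^{-\gamma/2}$. In case (ii), $\lambda=1$ and $\Lambda=1/\eta$. In both cases $\sqrt\eta\,\lambda\to0$ and $\Lambda\to\infty$, while $\Theta:=\sqrt\eta\,\lambda^2\Lambda$ is a negative power of $\eta$.

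Write $\mathbb E\xi^3=-6c$ with $c>0$. Choose $\delta>0$ so small that $\int_{-1}^y(cU_0'^2-\delta)\ge\delta$ for all $y\ge-1/2$. Define

$$H(x)=U(x)+\sqrt\eta\int_{-\Lambda}^x(cU'^2-\delta\lambda^2),\qquad\Phi(x)=\int_{-\Lambda}^xe^H.$$

Then $H(-\Lambda)=0$, and $H\ge\delta\Theta$ on $[-\Lambda/2,\infty)$. Also $|H^{(j)}|\le C\lambda\Lambda^{1-j}$ for $j=1,2,3$.

Expand $\Phi$ to third order, using $|\Phi''''(x+r)|\le C\lambda^3e^{H(x)+C\lambda|r|}$ for the remainder. Uniformly in $x$,

$$e^{-H}\mathcal A\Phi=-U'+H'-c\sqrt\eta\,(H'^2+H'')+\mathcal O(\eta\lambda^3)=-(\delta+o(1))\sqrt\eta\,\lambda^2.$$

If a step crosses $-\Lambda$, then $|\Phi|$ at its endpoint is at most $|\Delta|e^{C\lambda|\Delta|}$, whose mean is bounded. So for small $\eta$ the positive part $\Phi_+$ satisfies

$$Q\Phi_+\le\Phi_+-\tfrac\delta2\,\eta^{3/2}e^H\,\mathbf 1_{[-\Lambda,\infty)}+C.$$

By (F5),

$$\pi([-\Lambda/2,\infty))\le C\eta^{-3/2}e^{-\delta\Theta}\longrightarrow0.$$

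Choose a test function $f$ with values in $[0,1]$ that vanishes on $(-\infty,-\Lambda/2]$ and equals $1$ on $[0,\infty)$. Since $\mu Q^k\le M\pi$, we have $\sup_k\mathbb Ef(X_k)\to0$ as $\eta\to0$.

The standard diffusion is $\mathrm dY_t=-U'(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$. It converges to the even law proportional to $e^{-U}$, so $\lim_{t\to\infty}\mathbb Ef(Y_t)\ge1/2$. ∎
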